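# Three Classes Separate Empirical Fisher Methods from Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical Fisher (EF) and improved empirical Fisher (iEF) methods build pre-conditioners from per-sample gradients. This paper bounds what any method can achieve with that information. A *pass* returns all logits and all per-sample gradients at one parameter vector. Algorithms may be randomised and have unlimited memory, but see the model only through passes. The models considered are linear, with kernel condition number at most $\kappa$, after a reparametrisation whose Jacobian is within $\delta\le1/10$ of the identity.

With two classes, a rescaled EF update reaches mean cross-entropy $\varepsilon$ in $O(\log(\kappa/\varepsilon))$ passes. With three classes and large $\delta\sqrt\kappa$, we construct analytic models with convex loss on which one natural gradient step reaches any positive target loss. On the same models, every algorithm needs $\Omega\big(\delta\sqrt\kappa/\sqrt{\log(\delta\sqrt\kappa)}\big)$ passes to lower the mean loss from $\log3$ to $1$, or to fit every label. One backward pass with wrong labels removes the difficulty.

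For convex losses whose Hessian exceeds the Fisher matrix by at most $\delta^2I$, the bound is tight up to the logarithmic factor. In that class, for $T\ge3$ up to the lower bound, the optimal worst-case loss reduction after $T$ passes is $\Theta(T^2/(\delta^2\kappa))$.

## 1 Introduction

Natural Gradient Descent (NGD) [1] pre-conditions the gradient with the Fisher matrix, which involves gradients for every possible label. The EF approximation uses only the training labels. It is cheaper, but it can produce poor updates [2, 3].

Wu, Yu, Zhang and Woodland [4] identify the scaling of the per-sample gradients as a major cause of this behaviour, and their iEF method changes that scaling. When the per-sample gradients remain linearly independent, they prove that the iEF flow fits every training sample at a rate independent of conditioning. For scalar outputs, they show that iEF is exactly the Gauss-Newton method. In their experiments it approximates natural gradients better than the more expensive sampled Fisher (SF).

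These results suggest that a further improvement could make gradients for other labels unnecessary. The improvement might be another scaling rule, a better discretisation of the flow, or a scheme that combines gradients from many steps. For exactly linear three-class models this hope is justified, since two passes reveal the whole Jacobian. This paper shows that a small nonlinearity can defeat all such schemes.

**Our Contributions:** We identify the *hidden competitor* issue: a small nonlinear term in the true-class logit can cancel the sample-specific information that a gradient carries about the wrong-class logits (Sec. 4). This yields a lower bound for all algorithms that access a three-class model through passes. The bound applies both to the training loss and to the approximation indicator $\gamma$ of [4] (Sec. 5). We then show that the obstruction disappears with two classes, or when $\delta\sqrt\kappa\le1/20$. Under a convexity and curvature assumption that the hard models satisfy, we also give a matching algorithm (Sec. 6).

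## 2 Related Work

**Limitations of EF:** Examples in which the EF matrix differs substantially from the Fisher matrix are given in [2, 3, 5]. Korbit and Zanon [6] split the multiclass Fisher matrix into a true-versus-rest term and a covariance among the wrong classes. The first term is a rescaled EF matrix, and the second vanishes for two classes. We use the same margin representation of the loss. These works compare particular matrices at a given point. They leave open whether the missing curvature can be recovered from gradients at other points.

**NGD for Nearly Linear Models:** Zhang, Martens and Grosse [7] prove fast convergence when the Jacobian varies by a small fraction of its least singular value. In our notation this corresponds to $\delta\sqrt\kappa\lesssim1$. Our model class allows larger variation, in the spirit of the affine-invariant analysis of Newton's method [8].

**Oracle Lower Bounds:** The order $\sqrt\kappa$ is classical for methods that receive one gradient per step [9]. Bounds for randomised matrix-vector algorithms appear in [10–12]. Du and Su [13] prove a conditioning-dependent bound for gradient descent and Muon in softmax regression. These results do not cover passes, each of which returns $N$ gradients. Finite-sum lower bounds such as [14] allow access to individual summands, but do not require the summands to come from a nearly linear model with a few outputs. The new point here is that the $\sqrt\kappa$ barrier survives this requirement while NGD avoids it. Our proof uses Gaussian conditioning, as in [10, 15], and a recursion modelled on Golub-Kahan bidiagonalisation [16].

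## 3 Preliminaries

**Softmax Classification:** Consider $N$ labelled samples, $C$ classes and parameters $\theta\in\mathbb R^P$. The cross-entropy of sample $n$ is $l_n$. Write $\mathcal L=\sum_nl_n$ and $\bar{\mathcal L}=\mathcal L/N$. Unmarked norms are Euclidean or spectral, and $X^+$ is the pseudoinverse of $X$.

The logits of each sample are centred to sum to zero, and are described in orthonormal coordinates $(u_n,w_n)\in\mathbb R\times\mathbb R^{C-2}$. Put $\omega=\sqrt{C/(C-1)}$. The true logit exceeds the mean of the wrong logits by $\omega u_n$. The wrong logits differ from their own mean by $Ww_n$, where the columns of $W$ are an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{C-1}$ starting with $(e_1-e_2)/\sqrt2$. Then
$$
l_n=\ell(m_n),\qquad m_n=u_n-\rho(w_n),
$$
where
$$
\ell(m)=\log\big(1+(C-1)e^{-\omega m}\big),\qquad 
\rho(w)=\frac1\omega\log\Big(\frac1{C-1}\sum_ce^{(Ww)_c}\Big).
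$$
We call $m_n$ the margin and $w_n$ the competitor coordinate. For $C=2$ there is no $w_n$, and $m_n=u_n$. For $C=3$, $\rho(w)=\omega^{-1}\log\cosh(w/\sqrt2)$ and
$$
\rho'(w)=\frac{\tanh(w/\sqrt2)}{\sqrt3},\quad 0\le\rho''\le\frac1{2\omega},\quad
-\omega<\ell'<0,\quad \ell'(0)=-\frac1\omega,\quad 0\le\ell''\le\frac38. \tag{1}
$$
Scalar functions act entrywise on vectors.

Let $z(\theta)=(u,w)$ collect these coordinates over all samples, and let $J$ be its Jacobian. The Fisher matrix is $F=J^\top(\nabla_z^2\mathcal L)J$. It satisfies $F\preceq\frac12J^\top J$, and it equals $J^\top J/C$ at zero logits.

**NGD and Rescaled EF:** The NGD update is $-\eta F^+\nabla\mathcal L$. If $J_l$ is the $N\times P$ matrix of per-sample gradients, a rescaled EF update is
$$
\Delta\theta=-\eta J_l^\top(J_lJ_l^\top+\lambda I)^{-1}\mathbf s. \tag{2}
$$
EF takes $s_n=1$, and iEF takes $s_n=\|\nabla_{z_n}l_n\|^2$. The indicator of [4] is
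$$
\gamma(\Delta\theta)=\frac{(\Delta\theta^\top F\Delta\theta)^{1/2}}{|\Delta\theta^\top\nabla\mathcal L|},
$$
with value $+\infty$ when the denominator vanishes. Its minimum $\gamma^\star$ is attained by the NGD update.

**Pass Algorithms:** A pass at $\theta$ returns $z(\theta)$ and $J_l(\theta)$ exactly. A *$T$-pass algorithm* makes at most $T$ adaptive passes at arbitrary points and outputs a vector $\hat\theta$. It may use randomness and unlimited computation and memory. It knows the labels, the dimensions and the constants $\delta,\kappa$ below.

This definition covers (2) with any scaling, damping and step sizes chosen from past observations. It also covers mini-batching, momentum, running averages of EF matrices, Adam, quasi-Newton methods and the update of [6].

**Model Class:** Throughout, $0<\delta\le1/10$ and $\kappa\ge1$.

**Assumption 3.1 (nearly linear model).** The logits are $z(\theta)=A\varphi(\theta)$. The matrix $A$ has full row rank and singular values in $[\kappa^{-1/2},1]$. The map $\varphi:\mathbb R^P\to\mathbb R^P$ is continuously differentiable, with $\varphi(0)=0$ and $\|D\varphi(\theta)-I\|\le\delta$ for all $\theta$.

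In particular, $\bar{\mathcal L}(0)=\log C$, and the eigenvalues of the tangent kernel $JJ^\top$ always lie in $[(1-\delta)^2/\kappa,(1+\delta)^2]$.

**Assumption 3.2 (convex loss with small excess curvature).** The loss is twice continuously differentiable, and $0\preceq\nabla^2\mathcal L\preceq F+\delta^2I$ everywhere.

## 4 Hidden Competitor Issue of Per-Sample Gradients

### 4.1 Formal Definition

Let $C=3$ and $\theta=(a,b)\in\mathbb R^N\times\mathbb R^{d+1}$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$. For a matrix $B\in\mathbb R^{N\times(d+1)}$ and a scalar $\beta>0$, define
$$
w=Bb,\qquad u=\Pi\big(a+\rho(Bb)\big)+\frac{\beta b_1}{\sqrt N}\mathbf 1. \tag{3}
$$
The only nonlinear term is $\Pi\rho(Bb)$. Subtracting $\rho(w)$ from $u$ gives the margins
$$
m=\Pi a+h(b)\mathbf 1,\qquad h(b)=\frac{\beta b_1}{\sqrt N}-\frac1N\sum_n\rho\big((Bb)_n\big). \tag{4}
$$
The per-sample gradients are therefore
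$$
\nabla l_n=\ell'(m_n)\Big(\Pi e_n,\ \frac{\beta e_1}{\sqrt N}-\frac1NB^\top\rho'(Bb)\Big). \tag{5}
$$
The $b$-components of all $N$ gradients are multiples of one vector. For known $\beta$, **an entire pass is determined by one product with $B$ and one product with $B^\top$.** We call this the hidden competitor issue.

### 4.2 Interpretation

The gradient of sample $n$ is proportional to $\nabla u_n-\rho'(w_n)\nabla w_n$. In a linear model, two different values of $\rho'(w_n)$ suffice to separate $\nabla u_n$ from $\nabla w_n$. In (3), $\nabla u_n$ changes by exactly the amount needed to cancel the sample-specific part of this signal. The required change is at most $\|B\|$. Hence a nonlinearity of size $\delta$ can conceal a matrix whose singular values range from $\kappa^{-1/2}$ to $\delta$. The ratio of these two numbers is $\delta\sqrt\kappa$.

## 5 Lower Bound for All Pass Algorithms

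### 5.1 Main Result

The hard models take $B$ to be a scaled Gaussian matrix (see Appendices A and B for the proof).

**Theorem 5.1.** Let $C=3$, let $T\ge0$ be an integer, and put
$$
K=T+1,\qquad N=100K^2,\qquad \tau=\frac K{\delta\sqrt\kappa}.
$$
Suppose $\tau\le1/50$ and $P\ge4N$. There is a distribution over real-analytic models, all satisfying Assumptions 3.1 and 3.2, with the following properties.

1. On every model, one NGD step from $0$ with step size $\eta$ gives $l_n=\log(1+2e^{-3\eta})$ for all $n$.

2. For every $T$-pass algorithm, with probability at least $0.9$, its output satisfies
$$
\frac{\gamma(\hat\theta)}{\gamma^\star}\ge\frac{\delta\sqrt\kappa}{425\,(T+1)},
$$
where $\hat\theta$ is regarded as an update at $\theta=0$.

3. Suppose also that $\tau\sqrt{\log(20K)}\le1/2000$. For every $T$-pass algorithm, with probability at least $0.9$,
$$
\bar{\mathcal L}(\hat\theta)\ge\log3-(600\tau)^2>1,
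$$
and some sample has a wrong logit at least as large as its true logit.

The probabilities are over the model and the algorithm's randomness.

**Remark:** The theorem extends to every fixed $C\ge3$, with constants depending on $C$ (Appendix D). The numerical constants have not been optimised.

### 5.2 Consequences for IEF and SF

**The iEF Flow Cannot Be Discretised Cheaply:** On these models,
$$
J_l=\operatorname{diag}(\ell'(m))\,[\,I,\ -\operatorname{diag}(\rho'(w))\,]\,J
$$
has full row rank everywhere, as required in [4]. The iEF flow exists for all time because its speed is bounded. Indeed, $s_n/\ell'(m_n)=\ell'(m_n)(1+\rho'(w_n)^2)$ is bounded, and the least singular value of $J$ is bounded below.

For a start at uniform predictions, Theorem 5.3 of [4] states that each true-class probability at time $t>0$ exceeds $1-2/(t+5/2-\log2)$. The flow thus classifies every sample correctly by time $3$, whatever the value of $\kappa$. By Theorem 5.1, for large $\delta\sqrt\kappa$ any pass algorithm needs $\Omega\big(\delta\sqrt\kappa/\sqrt{\log(\delta\sqrt\kappa)}\big)$ passes to do the same in the worst case.

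**One Pass with Wrong Labels Suffices:** At $\theta=0$, an ordinary pass gives every $\nabla u_n$. A backward pass with a wrong label for each sample gives a known combination of $\nabla u_n$ and $\nabla w_n$, in which the latter has coefficient $\pm1/\sqrt2$. These two passes determine $J(0)$, and hence the NGD step in part 1.

Sampling labels from the model also works. After $\lceil\log_3(10N)\rceil$ SF passes at $0$, every sample has drawn a wrong label with probability at least $0.9$. On the hard models, sampled labels therefore reduce the number of passes from polynomial to logarithmic in $\delta\sqrt\kappa$.

## 6 Matching Upper Bounds

Proofs for this section are in Appendix C. Throughout, $0<\varepsilon\le1/2$.

### 6.1 Two Classes and Full Jacobians

The first result shows that Assumption 3.1 describes easy problems whenever the full Jacobian is available. It is a standard Newton contraction argument (cf. [8]).

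**Theorem 6.1.** Fix $C\ge2$ and suppose Assumption 3.1 holds. Let $z^\star=(s\mathbf 1,0)$ with $s=\log(2C/\varepsilon)$. Starting at $0$, the Gauss-Newton iteration $\theta\leftarrow\theta+J^+(z^\star-z)$ reaches $\bar{\mathcal L}\le\varepsilon$ in $O(\log(\kappa/\varepsilon))$ steps. For $C=2$, this iteration is the rescaled EF update (2) with $\eta=1$, $\lambda=0$ and $s_n=\ell'(u_n)(u_n-s)$.

### 6.2 Three Classes

With three classes, two passes estimate $A$ to within $6\delta$. This estimate can be used as a fixed pre-conditioner.

**Theorem 6.2.** Let $C=3$ and suppose Assumption 3.1 holds. There are pass algorithms with the following guarantees, each holding with probability at least $0.9$.

1. If $\delta\sqrt\kappa\le1/20$, then $\bar{\mathcal L}\le\varepsilon$ is reached in $O(\log(1/\varepsilon))$ passes.

2. If Assumption 3.2 holds, then for any chosen $T\ge3$ and $s>0$, the output after $T$ passes satisfies
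$$
\bar{\mathcal L}(\hat\theta)\le\ell(s)+\frac{2\Lambda^2s^2}{(T-1)^2},\qquad\Lambda=1+19\delta\sqrt\kappa.
$$

Let $R(T)$ be the supremum of the reductions in mean loss that a $T$-pass algorithm can guarantee, with probability $0.9$, on every three-class model satisfying both assumptions. The dimensions $N$ and $P$ are unrestricted.

**Corollary 6.3.** There is an absolute constant $c>0$ such that
$$
R(T)=\Theta\Big(\frac{T^2}{\delta^2\kappa}\Big)\qquad\text{for}\qquad 3\le T\le\frac{c\,\delta\sqrt\kappa}{\sqrt{\log(2+\delta\sqrt\kappa)}}.
$$
For large $\delta\sqrt\kappa$, the worst-case number of passes needed to reach mean loss $1$ in this class is $\Omega\big(\delta\sqrt\kappa/\sqrt{\log(\delta\sqrt\kappa)}\big)$ and $O(\delta\sqrt\kappa)$.

## 7 Conclusions and Future Work

For two classes, rescaling the per-sample gradients recovers the speed of Gauss-Newton on nearly linear models. For three classes, passes still suffice when $\delta\sqrt\kappa$ is small. Once $\delta\sqrt\kappa$ is large, no processing of logits and per-sample gradients avoids a polynomial dependence on it in the worst case, even for convex losses. An improvement of iEF that removes this dependence must obtain more information about the model.

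It remains open whether the lower bound is nearly tight without Assumption 3.2, and whether a similar separation holds for squared loss with two outputs.

## Appendix A: A Certificate for Gaussian Matrix-Vector Queries

The following lemma shows that, on all vectors an algorithm can find, $b_1$ is a small linear combination of the entries of $Gb$. The entrywise bound is needed because $\rho$ grows only linearly.

**Lemma A.1.** Let $K\ge1$ be an integer, $N=100K^2$ and $d=(10K+5)^2$. Let $G\in\mathbb R^{N\times(d+1)}$ have independent standard Gaussian entries. In each round $t=1,\dots,K$, a randomised algorithm chooses $b^{(t)}$, receives $Gb^{(t)}$, chooses $\psi^{(t)}$, and receives $G^\top\psi^{(t)}$. With probability at least $37/40$, there is a vector $v\in\mathbb R^N$ such that
$$
b^{(t)}_1=v^\top Gb^{(t)}\ \ \text{for all }t,\qquad 
\|v\|^2\le\frac2K,\qquad \|v\|_\infty^2\le\frac{\log(20K)}{8K^3}.
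$$

*Proof of Lemma A.1.* Fix the algorithm's random seed. For the analysis we insert additional queries, whose answers are not passed to the algorithm. Let $Y\subset\mathbb R^{d+1}$ be the span of the vectors on which $G$ has been queried. Let $U\subset\mathbb R^N$ be the corresponding span for $G^\top$.

Conditionally on all queries and answers, the block of $G$ mapping $Y^\perp$ to $U^\perp$ is standard Gaussian. This follows by induction. Each query reveals linear functionals chosen from the past, and orthogonal components of a standard Gaussian vector are independent.

**Construction.** At the start of each round we maintain
$$
GY\subset U,\qquad g=e_1-G^\top v\perp Y,
$$
where $v$ and $g$ are determined by the history. Initially $Y=\{0\}$, $U=\{0\}$, $v=0$ and $g=e_1$. In round $t$, put $q=g/\|g\|$ and perform the following steps.

1. Query $G$ on $b'=b^{(t)}-(q^\top b^{(t)})q$, and then query $G^\top$ on $Gb'$. Both invariants are preserved.

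2. Query $G$ on $q$, and let $\xi_t$ be the projection of $Gq$ onto $U^\perp$. Since $q$ was orthogonal to $Y$, the vector $\xi_t$ is conditionally standard Gaussian on $U^\perp$.

3. Query $G^\top$ on $\xi_t$. This restores $GY\subset U$. The answer is orthogonal to the space $Y$ as it stood after step 1, so
$$
G^\top\xi_t=\|\xi_t\|^2q+\|\xi_t\|\zeta_t,
$$
where $\zeta_t$ is conditionally standard Gaussian on the current $Y^\perp$.

4. Put $\mu_t=\|g\|/\|\xi_t\|$ and add $\mu_t\xi_t/\|\xi_t\|$ to $v$. The new value of $g$ is $g_t=-\mu_t\zeta_t$, which is orthogonal to $Y$.

5. Now $b^{(t)}\in Y$, so $Gb^{(t)}$ is known and determines the algorithm's choice of $\psi^{(t)}$. Query $G^\top$ on $\psi^{(t)}$.

Throughout, $\dim Y\le2K$ and $\dim U\le3K$. Hence $\xi_t$ and $\zeta_t$ are nonzero almost surely, and the construction is well defined. At the end, $Y$ contains every $b^{(t)}$. The relation $g\perp Y$ gives the required equalities.

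**Euclidean Norm.** We have $N-3K-2\ge95K^2$ and $\mathbb E[1/\chi_k^2]=1/(k-2)$. With $g_0=e_1$, it follows that
$$
\mathbb E\mu_t^2\le\frac{\mathbb E\|g_{t-1}\|^2}{N-3K-2},\qquad \mathbb E\|g_t\|^2\le(d+1)\,\mathbb E\mu_t^2.
$$
Moreover,
$$
\frac{d+1}{N-3K-2}=1+\frac{103K+28}{N-3K-2}\le1+\frac{1.38}K.
$$
Thus $\mathbb E\|g_t\|^2\le e^{1.38}<4$ for $t\le K$. For $V=\sum_t\mu_t^2$, this gives
$$
\mathbb EV\le\frac4{95K}\le\frac1{20K}.
$$

Condition on $\|\xi_t\|$ and on the history before step 2. Then $\mu_t$ is fixed, and $\xi_t/\|\xi_t\|$ is uniform on the unit sphere of a subspace of dimension at least $k_0=97K^2$. The increments of $v$ are therefore martingale differences, and $\mathbb E\|v\|^2=\mathbb EV$. By Markov's inequality, each of the events $\|v\|^2>2/K$ and $V>2/K$ has probability at most $1/40$.

**Entrywise Bound.** If $x$ is a uniform unit vector in a subspace of dimension $k$, its coordinates are symmetric and satisfy $\mathbb Ex_n^{2j}\le(2j-1)!!/k^j$. Hence $\mathbb Ee^{\alpha x_n}\le e^{\alpha^2/(2k)}$ for all real $\alpha$. Applying this conditionally in each round yields
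$$
\mathbb E\exp\Big(\alpha v_n-\frac{\alpha^2V}{2k_0}\Big)\le1.
$$
Markov's inequality, optimised over $\alpha$, gives
$$
\Pr\big(|v_n|>r,\ V\le2/K\big)\le2\exp(-97K^3r^2/4).
$$
For $r^2=\log(20K)/(8K^3)$, the right side is at most $2(20K)^{-3}$. Its sum over the $N$ coordinates is at most $1/40$. Adding the three failure probabilities completes the proof. ∎

## Appendix B: Proof of Theorem 5.1

### B.1 The Hard Distribution

Take $G$ as in Lemma A.1, and write $G=[\,f,\ G'\,]$ with first column $f$. We use two published facts about a standard Gaussian $N\times k$ matrix $X$ with $k\ge N+2$.

- Each of the events $\sigma_{\min}(X)<\sqrt k-\sqrt N-r$ and $\|X\|>\sqrt k+\sqrt N+r$ has probability at most $e^{-r^2/2}$ [17, Theorem II.13].
- $\mathbb E\|X^+\|_{\mathrm F}^2=N/(k-N-1)$ [18, Appendix A].

Since $f$ is independent of $G'$, the second fact gives $\mathbb E\|G'^+f\|^2=N/(d-N-1)\le K$. Taking $r=4$ in the first fact, the event
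$$
\mathcal E=\big\{\sigma_{\min}(G')\ge1,\ \ \|G\|\le30K,\ \ \|G'^+f\|^2\le49K\big\}
$$
has probability at least $1-2e^{-8}-1/49>0.97$.

Draw $G$ conditionally on $\mathcal E$, and use the model (3) with
$$
B=\frac\delta{30K}G,\qquad \beta=10\sqrt{K/\kappa}.
$$
It has $N+d+1\le4N$ parameters. Any further parameters are left unused.

### B.2 Verification of the Assumptions

The model equals $A\varphi$, where
$$
A(a,b)=\Big(\Pi a+\frac{\beta b_1}{\sqrt N}\mathbf 1,\ Bb\Big),\qquad \varphi(a,b)=\big(a+\rho(Bb),\ b\big).
$$
On $\mathcal E$ we have $\|B\|\le\delta$. By (1), $\varphi(0)=0$, $D\varphi(0)=I$ and $\|D\varphi-I\|\le\delta$.

Split the $u$-space into $\mathbf 1^\perp$ and the span of $\mathbf 1$. The matrix $A$ then has $N-1$ singular values equal to $1$, and its other singular values are those of $S:b\mapsto(\beta b_1,Bb)$.

The hypothesis on $\tau$ gives $\delta^2\kappa\ge2500K^2$. Hence $\beta\le\delta$ and $\|S\|\le1$. A right inverse of $S$ is
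$$
(t,w)\mapsto\frac t\beta\big(1,\,-G'^+f\big)+\frac{30K}\delta\big(0,\,G'^+w\big).
$$
Its squared norm is at most
$$
\frac{50K}{\beta^2}+\frac{900K^2}{\delta^2}\le\kappa.
$$
This proves Assumption 3.1.

The margins (4) are concave, and $\ell$ is convex and decreasing. Therefore $\mathcal L$ is convex. Since $w$ is linear in $\theta$,
$$
\nabla^2\mathcal L-F=\sum_n\ell'(m_n)\nabla^2u_n.
$$
This matrix is supported on the $b$-block, where it equals
$$
B^\top\operatorname{diag}\big((\Pi\ell'(m))_n\,\rho''(w_n)\big)B.
$$
The entries of $\ell'(m)$ lie in $(-\omega,0)$, so those of $\Pi\ell'(m)$ have absolute value below $\omega$. By (1), the matrix has norm at most $\delta^2/2$. This proves Assumption 3.2.

### B.3 One Natural Gradient Step

At $\theta=0$ we have $J=A$, $F=A^\top A/3$ and $\nabla\mathcal L=-A^\top(\mathbf 1,0)/\omega$. The NGD step is
$$
\theta=\frac{3\eta}\omega A^+(\mathbf 1,0).
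$$
It satisfies $Bb=0$, so $\varphi(\theta)=\theta$. Every margin is then $3\eta/\omega$, which proves part 1.

### B.4 The Indicator Bound

By (3) and (5), each pass can be simulated by one round of Lemma A.1. Treat the $b$-part of the output $\hat\theta=(\hat a,\hat b)$ as the query in round $K$. The simulation can be run for every $G$, with the algorithm extended arbitrarily to answers outside its domain.

Conditionally on $\mathcal E$, the conclusion of the lemma fails with probability at most $(3/40)/0.97<0.1$. Assume from now on that it holds. Put $\hat w=B\hat b$ and
$$
\tilde v=\beta\sqrt N\,\frac{30K}\delta\,v=3000\,\tau K^{3/2}v.
$$
The lemma gives
$$
\beta\sqrt N\,\hat b_1=\tilde v^\top\hat w,\qquad
\frac{\|\tilde v\|^2}N\le180000\,\tau^2,\qquad
\|\tilde v\|_\infty\le1061\,\tau\sqrt{\log(20K)}. \tag{6}
$$

For an update at $0$ with $A\Delta\theta=(u^\circ,w^\circ)$, the expressions in Sec. B.3 give
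$$
\gamma(\Delta\theta)=\frac{\omega\|(u^\circ,w^\circ)\|}{\sqrt3\,|\mathbf 1^\top u^\circ|},\qquad \gamma^\star=\frac\omega{\sqrt{3N}}.
$$
For $\Delta\theta=\hat\theta$ we have $w^\circ=\hat w$ and $\mathbf 1^\top u^\circ=\tilde v^\top\hat w$. If this number is zero, then $\gamma(\hat\theta)=\infty$. Otherwise,
$$
\frac{\gamma(\hat\theta)}{\gamma^\star}\ge\frac{\sqrt N\|\hat w\|}{|\tilde v^\top\hat w|}\ge\frac{\sqrt N}{\|\tilde v\|}\ge\frac1{425\tau}.
$$
This proves part 2.

### B.5 The Loss Bound

For a scalar $x$ with $|x|\le1/\sqrt3$, the vector $\pi=\frac12(1+\sqrt3x,\,1-\sqrt3x)$ is a probability vector. It satisfies $\pi^\top Ww=\omega xw$, and its relative entropy to the uniform vector is at most $2\|\pi-\frac12\mathbf 1\|^2=2\omega^2x^2$. The Gibbs variational inequality
$$
\pi^\top Ww\le\omega\rho(w)+\mathrm{KL}(\pi\,\|\,\text{uniform})
$$
gives the first of the following bounds. The second holds because an average is at most a maximum.
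$$
xw-\rho(w)\le2\omega x^2,\qquad \omega xw\le\max_c(Ww)_c. \tag{7}
$$

Under the hypothesis of part 3, (6) gives $\|\tilde v\|_\infty<1/\sqrt3$. By (4), (6) and (7),
$$
h(\hat b)=\frac1N\sum_n\big(\tilde v_n\hat w_n-\rho(\hat w_n)\big)\le\frac{2\omega\|\tilde v\|^2}N\le\omega(600\tau)^2.
$$
The mean margin is $h(\hat b)$. Jensen's inequality and the tangent to $\ell$ at $0$ now give
$$
\bar{\mathcal L}(\hat\theta)\ge\ell\big(h(\hat b)\big)\ge\log3-\frac{h(\hat b)}\omega\ge\log3-(600\tau)^2.
$$
This exceeds $1$ because $(600\tau)^2\le0.09$.

Finally, (3) and (6) give $\sum_nu_n(\hat\theta)=\sum_n\tilde v_n\hat w_n$. Some sample therefore has $u_n\le\tilde v_n\hat w_n$. By (7), it has $\omega u_n\le\max_c(W\hat w_n)_c$, so one of its wrong logits is at least its true logit. ∎

## Appendix C: Proofs of the Upper Bounds

Write $A=A_0Q$, where $Q$ has orthonormal rows and $A_0$ is square with the same singular values as $A$. For any step $\Delta$,
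$$
z(\theta+\Delta)-z(\theta)=A\bar D\Delta,\qquad \|\bar D-I\|\le\delta,
$$
where $\bar D$ is the average of $D\varphi$ along the segment.

Let $z^\star=(s\mathbf 1,0)$. Cross-entropy is $\sqrt2$-Lipschitz in the logits, so
$$
\bar{\mathcal L}(\theta)\le\ell(s)+\sqrt{2/N}\,\|z(\theta)-z^\star\|. \tag{8}
$$
For $s=\log(2C/\varepsilon)$ we have $\ell(s)\le\varepsilon/2$.

### C.1 Proof of Theorem 6.1

Put $e=A_0^{-1}(z-z^\star)$ and $D=D\varphi(\theta)$. The step is $\Delta=-(QD)^+e$, so $QD\Delta=-e$ and $\|\Delta\|\le\|e\|/(1-\delta)$. The next error is
$$
e+Q\bar D\Delta=Q(\bar D-D)\Delta.
$$
Its norm is at most $2\delta\|e\|/(1-\delta)\le\|e\|/2$. After $t$ steps, $\|z-z^\star\|\le2^{-t}s\sqrt{\kappa N}$, and (8) gives the stated rate.

For $C=2$ we have $J_l=\operatorname{diag}(\ell'(u))J$. The undamped update (2) with $\eta=1$ is then $-J^+\operatorname{diag}(\ell'(u))^{-1}\mathbf s$. For the stated scaling vector, this equals $J^+(z^\star-z)$. ∎

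### C.2 Estimating the Linear Part

**Lemma C.1.** For $C=3$ under Assumption 3.1, two passes produce a matrix $\hat A$ such that $\|\hat A-A\|\le6\delta$ with probability at least $0.9$.

*Proof of Lemma C.1.* Split $A$ into its row blocks $A_u$ and $A_w$. Dividing each per-sample gradient by $\ell'(m_n)$ gives
$$
H(\theta)=\big(A_u-\operatorname{diag}(\rho'(w))A_w\big)D\varphi(\theta).
$$
Query $0$ and $\theta'\sim\mathcal N(0,r^2I)$, where $r=20N\sqrt\kappa$.

Let $\alpha_n$ be row $n$ of $A_w$, so that $\|\alpha_n\|\ge\kappa^{-1/2}$. Along every line in direction $\alpha_n/\|\alpha_n\|$, the function $w_n=\alpha_n^\top\varphi$ increases at rate at least $(1-\delta)\kappa^{-1/2}$. The set $\{|w_n|<2\}$ thus meets each such line in an interval of length at most $5\sqrt\kappa$. Its Gaussian probability is at most
$$
\frac{5\sqrt\kappa}{r\sqrt{2\pi}}\le\frac1{10N}.
$$

Hence, with probability at least $0.9$, all $|w_n(\theta')|\ge2$. The matrix $E=\operatorname{diag}(\rho'(w(\theta')))$ then satisfies $\|E^{-1}\|\le\sqrt3/\tanh\sqrt2<2$. Define
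$$
\hat A_u=H(0),\qquad \hat A_w=E^{-1}\big(H(0)-H(\theta')\big).
$$
Since $\rho'(0)=0$, we have $\|\hat A_u-A_u\|\le\delta$. Also,
$$
\hat A_w-A_w=E^{-1}A_u\big(D\varphi(0)-D\varphi(\theta')\big)+A_w\big(D\varphi(\theta')-I\big)
$$
has norm at most $5\delta$. ∎

On the event of the lemma,
$$
\|\hat A-AD\|\le7\delta\qquad\text{whenever }\|D-I\|\le\delta. \tag{9}
$$

### C.3 Proof of Theorem 6.2

Both algorithms begin by computing $\hat A$. We work on the event of Lemma C.1.

**Part 1.** The least singular value of $\hat A$ is at least $\kappa^{-1/2}-6\delta\ge14\delta$. Starting at $0$, iterate $\theta\leftarrow\theta+\hat A^+(z^\star-z)$ with $s=\log(6/\varepsilon)$. Each step multiplies $z-z^\star$ by $(\hat A-A\bar D)\hat A^+$. By (9), this matrix has norm at most $1/2$. The claim follows from (8).

**Part 2.** Put $M=\hat A^\top\hat A+100\delta^2I$ and $\|x\|_M^2=x^\top Mx$. By (9) and the Cauchy-Schwarz inequality,
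$$
\|Jx\|^2\le\big(\|\hat Ax\|+7\delta\|x\|\big)^2\le1.49\,\|x\|_M^2.
$$
Assumption 3.2 then gives
$$
0\preceq\nabla^2\mathcal L\preceq\tfrac12J^\top J+\delta^2I\preceq M.
$$

Next we find a point of small $M$-norm with logits $z^\star$. The map
$$
x\mapsto x-Q\varphi(Q^\top x)+A_0^{-1}z^\star
$$
is $\delta$-Lipschitz, so it has a fixed point $x^\star$. The vector $\theta^\star=Q^\top x^\star$ satisfies $z(\theta^\star)=z^\star$ and $\|\theta^\star\|\le\sqrt\kappa\|z^\star\|/(1-\delta)$. Since $z^\star=A\bar D\theta^\star$, (9) gives
$$
\|\theta^\star\|_M\le\|\hat A\theta^\star\|+10\delta\|\theta^\star\|\le\|z^\star\|+17\delta\|\theta^\star\|\le\Lambda s\sqrt N.
$$

We use the following case of [19, Theorem 4.4]. Suppose a convex function has a $1$-Lipschitz gradient in a Euclidean norm. Then $k$ steps of projected FISTA, started at the centre of a ball of radius $r$, come within $2r^2/(k+1)^2$ of the minimum over that ball.

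Apply this in the $M$-norm, with centre $0$, radius $\Lambda s\sqrt N$ and $k=T-2$. Each step uses one pass. The ball contains $\theta^\star$, whose mean loss is $\ell(s)$. Dividing by $N$ proves the claim. ∎

### C.4 Proof of Corollary 6.3

By (1), $\ell(s)\le\log3-s/\omega+3s^2/16$. Optimising $s$ in Theorem 6.2 gives
$$
R(T)\ge\Big(\frac98+\frac{12\Lambda^2}{(T-1)^2}\Big)^{-1}.
$$
For sufficiently small $c$, the stated range has $3\le T\le\delta\sqrt\kappa$. The right side is then $\Omega(T^2/(\delta^2\kappa))$. The same choice of $c$ ensures the hypotheses of Theorem 5.1(3), which gives $R(T)\le(600\tau)^2$.

If $T\ge2\Lambda+1$, the displayed reduction is at least $8/33>\log3-1$. Hence $O(\delta\sqrt\kappa)$ passes reach mean loss $1$. The lower bound on the number of passes is Theorem 5.1(3), applied to the largest $T$ in the stated range. ∎

## Appendix D: More than Three Classes

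For $C>3$, add parameters $b'_n\in\mathbb R^{C-3}$ for each sample and set $w_n=((Bb)_n,\delta b'_n)$. In (3), replace $\rho(Bb)$ by the vector with entries $\rho(w_n)$. The model now has at most $(C+1)N$ active parameters.

The new singular values of $A$ equal $\delta\in[\kappa^{-1/2},1]$. For every $C$, the function $\rho$ satisfies
$$
\rho(0)=0,\qquad \nabla\rho(0)=0,\qquad \|\nabla\rho\|\le1,\qquad 0\preceq\nabla^2\rho\preceq\frac I{2\omega}.
$$
Thus Sec. B.2 still applies. A pass is still simulated by one product with $G$ and one with $G^\top$, so (6) and the indicator bound are unchanged. One NGD step gives $l_n=\log(1+(C-1)e^{-C\eta})$.

In Sec. B.5, use $\pi=\mathbf 1/(C-1)+\omega xWe_1$. This is a probability vector for $|x|\le1/(C-1)$, and its relative entropy to the uniform vector is at most $(C-1)\omega^2x^2$. Inequality (7) becomes
$$
xw_1-\rho(w)\le(C-1)\omega x^2,\qquad \omega xw_1\le\max_c(Ww)_c,
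$$
where $w_1$ is the first coordinate of $w$.

Consequently, if $\tau\sqrt{\log(20K)}\le1/(1061(C-1))$, then with probability at least $0.9$,
$$
\bar{\mathcal L}(\hat\theta)\ge\log C-180000\,(C-1)\,\tau^2,
$$
and some sample has a wrong logit at least as large as its true logit.

## Appendix E: Limitations

**Worst-Case and Black-Box Scope:** The lower bound concerns constructed models and is compatible with the good practical performance reported in [4]. It does not cover methods that inspect the architecture, use smoothed or sampled labels, or compute exact Fisher-vector products. It concerns the loss and the fitting of every label. It does not bound average accuracy: in (3), all but one sample can be classified correctly at the cost of a large loss on the remaining sample.

**Remaining Gaps:** The bounds for reaching a fixed loss differ by a factor of $\sqrt{\log(\delta\sqrt\kappa)}$. For three classes and $\delta\sqrt\kappa>1/20$, the upper bound for pass algorithms requires Assumption 3.2.
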